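# Monotone Piecewise Linear Systems and Variational Inequalities: Global Convergence of the Damped Newton Algorithm and Applications in Machine Learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Piecewise linear systems, semismooth Newton method, line search, complementarity problem, global convergence, finite termination

## Abstract

The damped Newton method for non-smooth equations searches along the Newton direction for a decrease of the residual norm. Its known convergence theorems assume that the steps stay away from zero, or that the merit function is smooth at the limit. We show that neither assumption is needed for monotone problems with box constraints or separable regularizers, or for suitably scaled convex composite problems. The reason is that Newton iterates cannot zigzag: for arbitrary summable step sizes, the directions converge. Consequently, under a Goldstein or Wolfe line search every regular accumulation point is a solution, as in the smooth theory. On strongly monotone problems the method converges superlinearly from every starting point. On non-degenerate monotone piecewise linear systems it terminates finitely, and plain backtracking terminates on every instance for almost every backtracking factor. Two counterexamples show that "almost every" cannot be dropped and that monotonicity cannot be weakened to the $P$-matrix property.

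## 1 Introduction

Yuan & Yan (2012) proposed a damped Newton method, PLS-DN, for the *piecewise linear systems* (PLSs)

$$F(x):=x+(T-I)\max\{l,\min\{u,x\}\}-b=0, \tag{1}$$

where $T\in\mathbb R^{d\times d}$, $b\in\mathbb R^d$, and the bounds $l<u$ may have infinite entries. Their convergence theorem assumes that the step sizes satisfy $\liminf t_k>0$, which they support by experiments. This assumption contains the whole difficulty. The Newton direction jumps across the kinks of $F$, so the iterates might zigzag between pieces with shrinking steps and converge to a non-solution. The theory of the method has had this gap since Pang (1990).

We close the gap for monotone problems, in the wider setting of the variational inequality

$$0\in f(y)+\partial g(y). \tag{2}$$

Here $f:\mathbb R^d\to\mathbb R^d$ is continuously differentiable and $g$ is closed, proper and convex. Systems (1) arise when $f(y)=Ty-b$ and $g$ is the indicator of the box $[l,u]$.

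### 1.1 Notation and Definitions

We use the Euclidean and spectral norms. We write $[x]_i$ for a component, $x^+=\max\{x,0\}$, $Jf$ for the Jacobian, and $F'(x;h)$ for the directional derivative. Positive (semi)definite matrices need **not** be symmetric. A matrix is *non-degenerate* if its principal minors are non-zero, and a *$P$-matrix* if they are positive. The function $g$ is *separable* if $g(y)=\sum_i g_i([y]_i)$.

Let $P$ be the proximity operator of $g$, and $\partial P$ its Clarke Jacobian. We assume throughout that $P$ is semismooth.

**Definition 1 (Semismoothness).** *$P$ is semismooth if at every $v$ it is directionally differentiable and $\sup_{D\in\partial P(v+h)}\|Dh-P'(v;h)\|=o(\|h\|)$.*

This holds for every semialgebraic $g$ (Bolte et al., 2009).

### 1.2 Motivating Examples

**Learning problems.** Yuan & Yan (2012) reduce box constrained least squares, the elitist Lasso proximity operator and primal support vector machines (SVMs) to (1) with $T$ positive definite. Damping is needed for this class of matrices, since full Newton steps can cycle (Armijo et al., 2022).

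**Complementarity problems.** When $g$ is the indicator of $\mathbb R^d_+$, problem (2) reads $\min\{y,f(y)\}=0$. Newton's method on this equation is known as the Newton-min algorithm. In equilibrium models, $Jf$ is typically not symmetric.

### 1.3 Existing Convergence Results

The unmodified method was analyzed by Pang (1990), Harker & Pang (1990), Harker & Xiao (1990) and Qi (1993), and for $\ell_1$ penalties by Hans & Raasch (2015a). When the steps tend to zero, these analyses need a strong differentiability property of $\|F\|^2$ at the unknown limit, which generally fails at a kink. The finite termination arguments of Fischer & Kanzow (1996) and Yuan & Yan (2012) apply once the iterates approach a solution.

Guarantees without such hypotheses have been obtained by changing the method:

- The direction is computed from an enlarged complementarity or polyhedral subproblem (Pang, 1991; Hans & Raasch, 2015b; Dussault et al., 2025).
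- The line is replaced by a piecewise linear path (Ralph, 1994).
- The merit function is replaced (De Luca et al., 1996; Patrinos & Bemporad, 2013; Zeng et al., 2026).
- A second algorithm serves as a safeguard (Qi, 1993; Gfrerer et al., 2021).

To our knowledge, convergence of the unmodified method was unsettled even for symmetric positive definite $T$.

### 1.4 Our Contribution

Theorem 1 shows that, on monotone problems, Newton iterates with summable steps approach their limit along a single direction. The steps are otherwise arbitrary, and no merit function is involved. Theorem 2 deduces global convergence for the standard two-sided line searches, with the direction and the merit function unchanged.

For PLSs and linear complementarity problems, Theorem 3 gives finite termination from every starting point. It also covers the kink-crossing steps of Harker & Pang (1990). Theorem 4 shows that PLS-DN itself terminates for almost every backtracking factor, and for almost every right-hand side.

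Section 2 gives the background. Section 3 contains the theorems and the counterexamples, and Section 4 the applications. Longer proofs are in the Appendix.

## 2 Mathematical Background

### 2.1 Two Residuals

Problem (2) has two standard reformulations as $F(x)=0$ (Facchinei & Pang, 2003). Our results hold for both, with the following notation.

| | Normal map | Natural residual |
|---|---|---|
| $F(x)$ | $f(P(x))+x-P(x)$ | $x-P(x-f(x))$ |
| $v(x)$ | $x$ | $x-f(x)$ |
| $T(x)$ | $Jf(P(x))$ | $Jf(x)$ |
| Newton matrix | $I+(T(x)-I)D$ | $I+D(T(x)-I)$ |

Equation (1) is a normal map, and $\min\{y,f(y)\}$ is a natural residual. Let $\mathcal V(x)$ be the set of Newton matrices with $D\in\partial P(v(x))$.

**Definition 2 (Regular and monotone points).** *A point $x$ is regular if every matrix in $\mathcal V(x)$ is non-singular. It is monotone if one of the following holds:*

- *(M1) $g$ is separable, and $WT(x)$ is positive semidefinite for some positive diagonal matrix $W$.*
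- *(M2) $T(x)$ is symmetric with eigenvalues in $[0,1)$.*

Condition (M1) holds everywhere if $f$ is monotone and $g$ is separable. Condition (M2) allows non-separable $g$. It holds everywhere if $f$ is the Lipschitz gradient of a convex function, once $f$ and $g$ are multiplied by a small positive constant.

### 2.2 Preliminary

We use the following standard facts. The map $P$ is nonexpansive and is the gradient of a convex function. Hence the matrices in $\partial P$ are symmetric with eigenvalues in $[0,1]$. The map $\partial P$ is upper semicontinuous with compact convex values, and so is $\mathcal V$. Finally, $P(v')-P(v)\in\operatorname{conv}\partial P([v,v'])\,(v'-v)$ (Clarke, 1983, Section 2.6).

The next lemma is routine (cf. Qi & Sun, 1993) and is proved in Appendix A.1.

**Lemma 1.** *Fix $x$ and put $G=F'(x;\cdot)$.*

- *(a) $F(x+h)=F(x)+G(h)+o(\|h\|)$, and $\sup_{V\in\mathcal V(x+h)}\|Vh-G(h)\|=o(\|h\|)$.*
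- *(b) For all $p,q$ there is $V\in\mathcal V(x)$ with $G(p)-G(q)=V(p-q)$.*
- *(c) If $x$ is regular, then $G$ is a bijection with Lipschitz inverse, and the Newton matrices near $x$ have uniformly bounded inverses.*
- *(d) If $T(x)$ is positive definite, then $x$ is regular.*

## 3 The Damped Newton Solver

**Algorithm 1: The damped Newton method.** Choose $x_0$ and $\sigma\in(0,1)$. While $F(x_k)\ne0$:

- **(S.1)** Choose $V_k\in\mathcal V(x_k)$ and solve $V_k\Delta_k=-F(x_k)$.
- **(S.2)** Put $\varphi_k(t)=\|F(x_k+t\Delta_k)\|^2/\|F(x_k)\|^2$. If $\varphi_k(1)=0$, take $t_k=1$. Otherwise choose a step $t=t_k\in(0,1]$ with
$$\varphi_k(t)\le1-\sigma t. \tag{3}$$
- **(S.3)** Set $x_{k+1}=x_k+t_k\Delta_k$.

Fix $\rho\in(\sigma,2)$ and $\theta\in(0,1)$, and let $\varphi_k'$ denote the right derivative. Each of the following rules takes $t_k=1$ when this satisfies (3). Otherwise it selects a step satisfying (3) as follows.

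- **(G) Goldstein:** any step with $\varphi_k(t_k)\ge1-\rho t_k$.
- **(W) Wolfe:** any step with $\varphi_k'(t_k)\ge-\rho$.
- **(B) Backtracking:** the largest step $\theta^m$, $m\in\{0,1,\dots\}$.
- **(R) Randomized backtracking:** the largest step $\theta^{m+U_k}$, $m\in\{0,1,\dots\}$, where $U_k$ is a fresh uniform sample from $(0,1)$.

At a regular point, the equation $F'(x_k;\Delta)=-F(x_k)$ has a unique solution, the *B-Newton direction*. It is admissible in (S.1) by Lemma 1(b). When $\mathcal V(x_k)$ is a singleton, it costs one linear solve. Applied to (1) with rule (B), it gives PLS-DN (Yuan & Yan, 2012, Algorithm 1).

All four rules can be met along this direction, because $\varphi_k'(0)=-2$. To see this, put

$$\hat t_k:=\max\{s\in[0,1]:\text{(3) holds for all }t\in[0,s]\}.$$

If (3) fails at $1$, then $0<\hat t_k<1$, so both backtracking rules stop. The mean slope of $\varphi_k$ on $[0,\hat t_k]$ is $-\sigma$, so Wolfe steps exist. The continuous quotient $(1-\varphi_k(t))/t$ runs from $2$ to a value below $\sigma$, so bisection finds a Goldstein step in finitely many trials.

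### 3.1 Absence of Zigzagging

**Theorem 1 (No Zigzagging).** *Let $\{x_k\}$ be generated by (S.1) and (S.3), with arbitrary steps $t_k>0$ such that $\sum_k t_k<\infty$. Suppose that it has a regular monotone accumulation point $\bar x$. Put $\tau_k=\sum_{j\ge k}t_j$, and let $\eta$ solve $F'(\bar x;\eta)=F(\bar x)$. Then*

$$x_k=\bar x+\tau_k\eta+o(\tau_k),\qquad \Delta_k\to-\eta, \tag{4}$$

*and*

$$\sup\big\{\|V\Delta_k+F(\bar x)\|:\ V\in\mathcal V(x_k+t\Delta_k),\ 0\le t\le\max\{t_k,\tau_k/2\}\big\}\to0. \tag{5}$$

The proof is in Appendix A.2. For (1), the idea is to split each direction as $y+n$, where $y$ lives on the coordinates inside the box and $n$ on the others. The Newton equation makes $Ty+n$ nearly constant. By monotonicity, $y$ and $n$ cannot then be positively correlated along the run. Overshooting a kink, however, forces a positive correlation. So the overshoots are negligible.

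### 3.2 Global Convergence

At a regular point define

$$\kappa(x)=\max_{V\in\mathcal V(x)}\|V\|\cdot\max_{V\in\mathcal V(x)}\|V^{-1}\|,\qquad \theta^*(x)=\frac{\kappa(x)+\sigma/2}{\kappa(x)+1}<1 .$$

The next lemma, proved in Appendix A.3, says that a run can stall only by taking needlessly short steps.

**Lemma 2.** *Let a run of Algorithm 1 have a regular monotone accumulation point $\bar x$ with $F(\bar x)\neq0$. Then $\sum_k t_k<\infty$, and*

- *(a) $(\varphi_k(t_k)-1)/t_k\to-2$ and $\varphi_k'(t_k)\to-2$;*
- *(b) $\limsup_k\tau_k/\hat t_k\le\theta^*(\bar x)$.*

**Theorem 2 (Global Convergence).** *Under (G) or (W), every regular monotone accumulation point $\bar x$ of Algorithm 1 is a zero of $F$. The same holds with probability one under (R), and under (B) if $\theta>\theta^*(\bar x)$. In each case the whole sequence converges superlinearly to $\bar x$, with $t_k=1$ for large $k$.*

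*Proof.* Suppose $F(\bar x)\ne0$. By Lemma 2, $t_k\to0$. Part (a) contradicts both (G) and (W), since $\rho<2$. Since $t_k\le\tau_k$, part (b) gives

$$\limsup_k t_k/\hat t_k\le\theta^*(\bar x)<1. \tag{6}$$

Under (B), the step $t_k/\theta$ was rejected, so $t_k>\theta\hat t_k$. This contradicts (6) when $\theta>\theta^*(\bar x)$.

Under (R), fix an integer $n\ge1$. If $\hat t_k>0$, the grid $\{\theta^{m+U_k}\}$ meets $(\theta^{1/n}\hat t_k,\hat t_k]$ with conditional probability $1/n$. By the conditional Borel–Cantelli lemma, almost surely an infinite run has $t_k\ge\theta^{1/n}\hat t_k$ infinitely often, for every $n$. This contradicts (6).

Thus $F(\bar x)=0$, and the rest is the local argument of Qi (1993). For $x_k$ near $\bar x$, Lemma 1 gives $\|F(x_k)\|\ge c\|x_k-\bar x\|$ with $c>0$, and

$$x_k+\Delta_k-\bar x=V_k^{-1}\big(V_k(x_k-\bar x)-F(x_k)\big)=o(\|x_k-\bar x\|).$$

So once an iterate is close enough to $\bar x$, all further steps are unit steps and the convergence is superlinear. □

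**Corollary 1.** *Let $f$ be strongly monotone. Suppose that $g$ is separable, or that $f$ is a gradient with Lipschitz constant below $1$. Then, from every $x_0$, Algorithm 1 with B-Newton directions reaches the unique zero of $F$ or converges to it superlinearly. This holds under (G) and (W), almost surely under (R), and under (B) for all $\theta$ close enough to $1$.*

The proof is in Appendix A.4.

### 3.3 Finite Termination

In this subsection $f(y)=Ty-b$, $g$ is the indicator of $[l,u]$, and the directions are B-Newton directions. We assume:

**(A)** $T$ is non-degenerate, and $WT$ is positive semidefinite for some positive diagonal $W$.

Every positive definite matrix satisfies (A). Under (A), $T$ is a $P$-matrix. For diagonal $D$ with entries in $[0,1]$, both Newton matrices have determinant

$$\sum_J\det T_{JJ}\prod_{i\in J}D_{ii}\prod_{i\notin J}(1-D_{ii})>0,$$

where the empty minor equals $1$. So every point is regular and monotone, and $\theta^*:=\sup_x\theta^*(x)<1$.

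Replacing each coordinate of $P$ by the identity or by a finite bound gives finitely many affine *pieces* of $F$. Each has a unique zero, its *Newton point*. Some piece agrees with $F$ at $x_k+t\Delta_k$ for all small $t\ge0$, and its Newton point is $x_k+\Delta_k$.

A *breakpoint* is a value $t>0$ at which a non-constant coordinate of $v(x_k+t\Delta_k)$ equals one of its bounds. Up to the first breakpoint we have $\varphi_k(t)=(1-t)^2$. Hence (3) is compatible with the following rule.

- **(K) Kink crossing:** $t_k=1$, or $(0,t_k]$ contains a breakpoint.

Steps that jump over a kink were proposed by Harker & Pang (1990); see also Dussault et al. (2019).

**Theorem 3 (Finite Termination).** *Assume (A). A run of Algorithm 1 that does not terminate converges to a point $\bar x$ with $F(\bar x)\neq0$. For all large $k$, its Newton point $x_k+\Delta_k$ is a fixed $z\ne\bar x$, and $(0,t_k]$ contains no breakpoint. Consequently, from every $x_0$, the algorithm terminates at the exact solution under (G), (W) and (K), and almost surely under (R).*

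*Proof.* The iterates lie in the convex hull of $x_0$ and the Newton points. So an infinite run has a subsequence that converges to some $\bar x$ and always uses the same piece. This piece agrees with $F$ at $\bar x$. If $F(\bar x)=0$, then $\bar x$ is its Newton point and (S.2) ends the run. Hence $F(\bar x)\ne0$.

By Lemma 2 and Theorem 1, $t_k\to0$, $x_k\to\bar x$ and $x_k+\Delta_k\to z:=\bar x-\eta\ne\bar x$. There are finitely many Newton points, so $x_k+\Delta_k=z$ eventually. The iterates then approach $\bar x$ along one line, from one side, without reaching it. This line has finitely many breakpoints, so eventually no step meets one. This excludes (K), and Theorem 2 excludes the other rules. □

**Theorem 4 (Termination of PLS-DN).** *Assume (A), use rule (B), and fix $T,l,u,x_0$ and $\sigma$.*

- *(a) For every $b$, the algorithm terminates for all $\theta\in(0,1)$ outside a Lebesgue null subset of $(0,\theta^*]$.*
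- *(b) For every $\theta$, it terminates for almost every $b$.*

The proof is in Appendix A.5.

**Remark 1.** Algorithm 2 of Yuan & Yan (2012) perturbs iterates that land on a kink. Appendix A.5 shows that this never happens for almost every $b$, so part (b) covers that variant too. Part (a) covers it whenever no Newton point lies on a kink.

### 3.4 Sharpness of the Results

Both examples use (1) with $l=0$ and $u=\infty$. The first shows that the exceptional sets in Theorem 4 can be non-empty. In particular, Corollary 2 of Yuan & Yan (2012) is false without a hypothesis on the steps.

**Counter Example 1 (Backtracking can stall on a two-sample SVM).** Fix any $\theta,\sigma\in(0,1)$. Choose $N>1/(1-\theta)$ and an integer $p\ge1$ with $\gamma:=1-\theta/(1-\theta^p)>0$. For large $c$, let

$$T=I+\begin{pmatrix}1&-c\\-c&1+c^2\end{pmatrix},\qquad b=(1,1),\qquad h=(1,N).$$

This is the SVM system for the samples $(1,0)$ and $(c,1)$ with opposite labels, linear kernel and $\lambda=1$. We claim that PLS-DN generates

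$$t_k=\theta^{p(k+1)},\qquad x_k=b-r_kh,\qquad r_k=\prod_{j\ge k}(1-t_j)^{-1}>1.$$

Both coordinates of $x_k$ are negative, so $\Delta_k=-F(x_k)=r_kh$. The step $t_k$ leads to $x_{k+1}$ and satisfies (3). The unit step is rejected for large $c$, since $F(b)=(1-c,\,1-c+c^2)$.

Now let $t_k/\theta\le t\le\theta$. The second coordinate of $x_k+t\Delta_k$ is negative. Since $1-1/r_k\le t_k/(1-\theta^p)$, the first coordinate is $\xi=r_k(t-1+1/r_k)\ge\gamma t r_k$. If $(cN-1)\gamma\ge\|h\|^2$, then

$$-\langle F(x_k+t\Delta_k),h\rangle=(1-t)r_k\|h\|^2+(cN-1)\xi\ge r_k\|h\|^2.$$

So $\varphi_k(t)\ge1$ and $t$ is rejected. This proves the claim, and $F(x_k)\to-h\ne0$.

The second example shows that Theorems 1–3 fail for $P$-matrices, although every point is then regular and the solution is unique. Cyclic matrices were used by Ben Gharbia & Gilbert (2012) to make the undamped method cycle.

**Counter Example 2 (Zigzagging with a $P$-matrix).** Let $C$ be the cyclic shift $C(a_1,a_2,a_3)=(a_3,a_1,a_2)$. Take $T=I+4C$ and $b=-(1,1,1)$. The principal minors of $T$ are $1$ and $65$. For small $s_0>0$, put

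$$x_k=s_kC^k(3,-9,-1),\qquad s_{k+1}=\frac{s_k}{2+7s_k},\qquad t_k=7s_{k+1}.$$

The Newton point at $x_k$ is $z_k=C^k(-1,3,-1)$. Since $(1-t_k)s_k=2s_{k+1}$, we have $x_{k+1}=(1-t_k)x_k+t_kz_k$. Moreover, $F(x_k)=(1,1,1)+s_kC^k(3,3,-1)$, so

$$\|F(x_k)\|^2=3+10s_k+19s_k^2,\qquad \frac{1-\varphi_k(t_k)}{t_k}\to\frac{10}{21},\qquad \varphi_k'(t_k)\to\frac{26}{3}.$$

The unit step is rejected because $\|F(z_k)\|^2=160$. If $\sigma<10/21<\rho$, every step therefore satisfies (3), (G), (W) and (K). Yet $x_k\to0$ and $F(0)\neq0$.

The example carries over to the natural residual through the affine bijection $v$, because $(I-T)F_{\rm nat}(y)=F_{\rm nor}(v(y))$ and $I-T=-4C$.

## 4 Applications to Learning Problems

### 4.1 App-I: Least Squares, Elitist Lasso and SVMs

The three reductions of Yuan & Yan (2012, Propositions 2–4) give $T=AA^\top$ with $A$ of full row rank, $T=I+\lambda Q$, and $T=I+\lambda^{-1}BKB$. Here $Q$ and $K$ are positive semidefinite and $B$ is the diagonal matrix of labels. All three matrices are positive definite.

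By Theorem 4, PLS-DN with $\theta$ drawn once from a density terminates with probability one on every such instance. By Theorem 3, it always terminates if backtracking is replaced by Goldstein bisection.

### 4.2 App-II: Regularized Risk Minimization

Consider $\min_y\mathcal L(y)+\Omega(y)$. Let $\mathcal L$ be $C^2$ and strongly convex, and let $\Omega$ be closed, proper, convex and semialgebraic. Take $f=\gamma\nabla\mathcal L$ and $g=\gamma\Omega$.

For separable $\Omega$, Corollary 1 applies for every $\gamma>0$. Thus, with rule (G) or (W), the $\ell_1$ method of Hans & Raasch (2015a) needs neither their hypothesis on the limit nor the modified directions of Hans & Raasch (2015b).

If $\nabla\mathcal L$ is $L$-Lipschitz and $\gamma<1/L$, the corollary also covers non-separable $\Omega$. Examples are group norms, the nuclear norm and semidefinite constraints.

### 4.3 App-III: Convex Constraints

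For $\min\mathcal L(w)$ subject to $c(w)\le0$, with convex $C^2$ data, the optimality conditions have the form (2). Here

$$f(w,\lambda)=\big(\nabla\mathcal L(w)+Jc(w)^\top\lambda,\ -c(w)\big),$$

and $g$ is the indicator of $\{\lambda\ge0\}$. The normal map evaluates $Jf$ only where $\lambda\ge0$, and $Jf$ is positive semidefinite there. So (M1) holds everywhere. Under (G) or (W), every regular accumulation point gives an optimal primal-dual pair.

## 5 Conclusion

Under (M1) or (M2), damped Newton iterates cannot zigzag into a regular point. Standard two-sided line searches on the residual are therefore globally convergent, and the step size assumption made for PLS-DN holds outside a null set.

We have not bounded the number of iterations. We also leave open the case where $g$ is non-separable and $Jf$ is non-symmetric, and whether Theorem 4 extends to nonlinear $f$.

## Appendix A: Technical Proofs

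### A.1 Proof of Lemma 1

Write $v=v(x)$ and $T=T(x)$. Since $P$ is Lipschitz and directionally differentiable, $P(v+h)=P(v)+P'(v;h)+o(\|h\|)$. This gives the first claim in (a), with

$$G(h)=h+(T-I)P'(v;h)\quad\text{or}\quad G(h)=h-P'(v;(I-T)h) \tag{7}$$

for the normal map and the natural residual respectively. The second claim follows from the continuity of $Jf$ and from Definition 1, applied to the increment $v(x+h)-v(x)$.

For (b), apply the mean value inclusion to $P(v+sp)-P(v+sq)$, divide by $s$, and let $s\downarrow0$. This gives $P'(v;p)-P'(v;q)=D(p-q)$ for some $D\in\partial P(v)$. Now use (7).

For (c), part (b) gives $\|G(p)-G(q)\|\ge c\|p-q\|$ with $c>0$. So the range of $G$ is closed, and it is open by invariance of domain. The bound on the inverses follows from upper semicontinuity.

For (d), suppose $(I-D)h+TDh=0$. Taking the inner product with $Dh$ gives $Dh=0$, and then $h=0$. The two Newton matrices have the same determinant. □

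### A.2 Proof of Theorem 1

On some ball of radius $\delta$ about $\bar x$, the directions are bounded by a constant $B$. Choose $k$ with $\|x_k-\bar x\|<\delta/2$ and $B\tau_k<\delta/2$. All later iterates stay in the ball and form a Cauchy sequence, so $x_k\to\bar x$. Moreover,

$$p_k:=\frac{x_k-\bar x}{\tau_k}=-\sum_{j\ge k}\frac{t_j}{\tau_k}\Delta_j$$

is bounded. Write $\bar F=F(\bar x)$, $\bar v=v(\bar x)$, $T=T(\bar x)$ and $G=F'(\bar x;\cdot)$. We first show that $p_k\to\eta$.

**Step 1 under (M1).** In this step, products and inequalities of vectors are componentwise. Let $\mathbb E$ and $\operatorname{Cov}$ denote the mean and the componentwise covariance over $j\ge k$, with weights $t_j/\tau_k$. All sequences below are bounded, and each $o(1)$ tends to zero as $k\to\infty$, uniformly in $j\ge k$.

Put $\xi_j=v(x_j)-\bar v$ and $w_j=(\xi_{j+1}-\xi_j)/t_j$. For the normal map, $w_j=\Delta_j$. For the natural residual, $w_j=(I-T)\Delta_j+o(1)$.

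The map $P$ acts coordinatewise. Let $\alpha,\beta\in[0,1]^d$ collect its right and left derivatives at $\bar v$. By semismoothness, the matrix $D_j$ defining $V_j$ is diagonal, with diagonal

$$\lambda_j\alpha+(1-\lambda_j)\beta+o(1).$$

Here $[\lambda_j]_i$ equals $1$ if $[\xi_j]_i>0$, equals $0$ if $[\xi_j]_i<0$, and is a suitable number in $[0,1]$ otherwise. Define

$$r_j=\lambda_jw_j,\qquad s_j=(1-\lambda_j)w_j,\qquad y_j=\alpha r_j+\beta s_j,\qquad n_j=w_j-y_j.$$

Then $D_jw_j=y_j+o(1)$. For the two residuals, the Newton equation reads

$$\Delta_j+(T-I)y_j=-\bar F+o(1)\quad\text{or}\quad\Delta_j-y_j=-\bar F+o(1). \tag{8}$$

Multiply the second form by $I-T$. In both cases we find that $Ty_j+n_j$ is a constant vector plus $o(1)$. Hence, by (M1),

$$\sum_iW_{ii}[\operatorname{Cov}(y,n)]_i=-\mathbb E\langle y-\mathbb Ey,\ WT(y-\mathbb Ey)\rangle+o(1)\le o(1). \tag{9}$$

We now bound the same covariance from below. Since $\lambda_j$ is a subgradient of the positive part at $\xi_j$,

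$$e_j:=\xi_{j+1}^+-\xi_j^+-\lambda_j(\xi_{j+1}-\xi_j)\ge0.$$

Put $\ell=\tau_k^{-1}\sum_{j\ge k}e_j$ and $q=\xi_k/\tau_k=-\mathbb Ew$. Summing over $j\ge k$ and using $\xi_j\to0$ gives

$$\mathbb Er=-q^+-\ell,\qquad \mathbb Es=(-q)^++\ell. \tag{10}$$

This is a discrete form of Tanaka's formula, with $\ell$ playing the role of local time (Revuz & Yor, 1999, Chapter VI). Since $r_js_j\ge0$, it follows that

$$\operatorname{Cov}(r,s)\ge-\mathbb Er\,\mathbb Es\ge\ell^2.$$

Expand $\operatorname{Cov}(y,n)$ using $n=(1-\alpha)r+(1-\beta)s$, and drop the two non-negative variance terms:

$$\operatorname{Cov}(y,n)\ge(\alpha+\beta-2\alpha\beta)\operatorname{Cov}(r,s)\ge(\alpha-\beta)^2\ell^2.$$

Together with (9), this gives $(\alpha-\beta)\ell=o(1)$. By (10),

$$\mathbb Ey=-\alpha q^++\beta(-q)^+-(\alpha-\beta)\ell=-P'(\bar v;q)+o(1).$$

Now average (8). We have $\mathbb E\Delta=-p_k$, and $q=p_k$ or $q=(I-T)p_k+o(1)$ respectively. By (7), the result is $G(p_k)=\bar F+o(1)$. Lemma 1(c) gives $p_k\to\eta$.

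**Step 1 under (M2).** Put $M=(I-T)^{-1}$ for the normal map and $M=I-T$ for the natural residual. For $V\in\mathcal V(\bar x)$, the matrix $MV$ equals $M-D$ or $M-MDM$ respectively. It is symmetric, positive semidefinite and non-singular. By compactness, these matrices are uniformly positive definite.

The map $P'(\bar v;\cdot)$ is a locally uniform limit of gradients, so it is a gradient. By (7), $M(G(p)-\bar F)=\nabla\Phi(p)$ for some function $\Phi$. By Lemma 1(b), $\Phi$ is strongly convex, and its minimizer is $\eta$. This potential is a local version of the envelope functions of Patrinos & Bemporad (2013) and Patrinos et al. (2014).

With $\nu_k=t_k/\tau_{k+1}$, the update (S.3) becomes

$$p_{k+1}=p_k+\nu_k(p_k+\Delta_k).$$

Since $\prod_{j<k}(1+\nu_j)=\tau_0/\tau_k\to\infty$, we have $\sum_k\nu_k=\infty$. By Lemma 1(a), $V_k(p_k+\Delta_k)=G(p_k)-\bar F+o(1)$. Choose $\bar V_k\in\mathcal V(\bar x)$ with $V_k-\bar V_k\to0$. Then

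$$p_k+\Delta_k=(M\bar V_k)^{-1}\nabla\Phi(p_k)+o(1).$$

Convexity gives, for some $c>0$,

$$\Phi(p_{k+1})\ge\Phi(p_k)+\nu_k\big(c\|\nabla\Phi(p_k)\|^2-o(1)\big).$$

Fix $\epsilon>0$. On the set $\{\Phi\ge\Phi(\eta)+\epsilon\}$, the gradient is bounded away from zero. If $p_k$ lay in this set for a sufficiently large $k$, then $\Phi$ would increase by at least a fixed multiple of $\nu_j$ at each step $j\ge k$. This is impossible, since $\{p_j\}$ is bounded. Hence $p_k\to\eta$.

**Step 2.** By Lemma 1(a), $V_k(p_k+\Delta_k)=G(p_k)-\bar F+o(1)\to0$. So $\Delta_k\to-\eta$, which proves (4).

For $t$ as in (5), write $x_k+t\Delta_k=\bar x+(\tau_k-t)p$, noting that $\tau_k-t>0$. If $t\le t_k$, then $p$ is a convex combination of $p_k$ and $p_{k+1}$. If $t\le\tau_k/2$, then $p=\eta+o(1)$ by (4). In both cases $p\to\eta$ uniformly in $t$. For $V\in\mathcal V(x_k+t\Delta_k)$, Lemma 1(a) gives $Vp=G(p)+o(1)=\bar F+o(1)$ uniformly. Since $\Delta_k=-p+o(1)$, (5) follows. □

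### A.3 Proof of Lemma 2

By (3), $\|F(\bar x)\|^2\le\exp(-\sigma\sum_kt_k)\|F(x_0)\|^2$. So the steps are summable and Theorem 1 applies.

At $x=x_k+t\Delta_k$, Lemma 1(b) gives

$$\varphi_k'(t)=2\langle F(x),V\Delta_k\rangle/\|F(x_k)\|^2$$

for some $V\in\mathcal V(x)$. By (5), $\varphi_k'\to-2$ uniformly on $[0,\max\{t_k,\tau_k/2\}]$. Since $\varphi_k$ is Lipschitz, integration proves (a). It also shows that (3) holds on $[0,\tau_k/2]$ for large $k$.

Put $\kappa=\kappa(\bar x)$ and fix $\gamma\in(1,1/\theta^*(\bar x))$. Uniformly for $s\in[0,\gamma]$, (4) gives

$$F(x_k+s\tau_k\Delta_k)=\bar F+\tau_kG((1-s)\eta)+o(\tau_k).$$

Here $G(\eta)=\bar F$, and $\|G(-\eta)\|\le\kappa\|\bar F\|$ by Lemma 1(b). Therefore

$$\varphi_k(s\tau_k)\le1-2\tau_k\min\{s,\ 1-\kappa(s-1)\}+o(\tau_k).$$

On $[1/2,\gamma]$, the minimum strictly exceeds $\sigma s/2$. So $\hat t_k\ge\gamma\tau_k$ for large $k$, which proves (b). □

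### A.4 Proof of Corollary 1

Every point is regular and monotone, and strong monotonicity makes the zero unique. By Theorem 2, it suffices to check the familiar fact that the level sets of $\|F\|$ are bounded. The function $\kappa$ is then bounded on each of them.

For the normal map, strong monotonicity with modulus $\mu$ gives

$$\langle F(x)-F(0),P(x)-P(0)\rangle\ge\mu\|P(x)-P(0)\|^2.$$

This bounds $P(x)$, and hence $x=F(x)+P(x)-f(P(x))$.

For the natural residual with Lipschitz $f$, put $y=x-F(x)$. The bounded vector $F(x)+f(y)-f(x)$ lies in $(f+\partial g)(y)$. Strong monotonicity bounds $y$, and hence $x$.

For the natural residual with separable $g$, take a sequence with $\|x\|\to\infty$. Pass to a subsequence on which each coordinate is bounded or tends to $\pm\infty$. Let $\hat x$ be $x$ with the divergent coordinates set to zero. We have $\langle x-\hat x,f(x)-f(\hat x)\rangle\ge\mu\|x-\hat x\|^2$, and $f(\hat x)$ is bounded. So, along a further subsequence, some $[x]_i$ and $[f(x)]_i$ diverge with the same sign. If that sign is positive, then

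$$[F(x)]_i\ge\min\{[x]_i,[f(x)]_i\}-[P(0)]_i\to\infty,$$

because each coordinate of $P$ is nondecreasing and nonexpansive. The negative case is symmetric. □

### A.5 Proof of Theorem 4

In a stalled run, backtracking computes a greedy expansion of the distance to a kink, and this expansion must avoid certain gaps forever. The situation is analogous to $\beta$-expansions and their dependence on the base (Rényi, 1957; Schmeling, 1997).

Fix $\epsilon\in(0,1)$ and put $a_m(\theta)=-\log(1-\theta^m)$ for $m\ge1$. Let $\mathcal C(\theta)$ be the set of sums $\sum_{k\ge0}a_{m_k}(\theta)$, with integer digits $m_k\ge2$, such that

$$R_k(\theta):=\sum_{j\ge k}a_{m_j}(\theta)\le(1-\epsilon)\,a_{m_k-1}(\theta)\quad\text{for all }k. \tag{11}$$

**Lemma 3.** *(a) Each $\mathcal C(\theta)$ is a null set. (b) For every real polynomial $\pi$, the set $E=\{\theta\in(0,1):\pi(\theta)>0,\ \log\pi(\theta)\in\mathcal C(\theta)\}$ is null.*

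*Proof.* Arbitrarily near each point of the set, we find intervals that miss the set and have length comparable to their distance from the point. The claims then follow from the Lebesgue density theorem.

Fix $\theta_0$ and an element of $\mathcal C(\theta_0)$ with digits $(m_k)$. At $\theta_0$ we have $a_{m_k}<R_k<a_{m_k-1}$. So each tail determines its first digit, and the digits are nondecreasing. Since $\theta^m\le a_m(\theta)\le\theta^m/(1-\theta)$, no digit occurs more than $1/(\theta_0(1-\theta_0))$ times. With these digits fixed, each $R_k$ is therefore analytic on $(0,1)$.

We claim that $R_0(\theta)+U\notin\mathcal C(\theta)$ whenever, for some $j$ and $m$,

$$R_i(\theta)+U<a_{m_i-1}(\theta)\ \ (i<j),\qquad(1-\epsilon)a_m(\theta)<R_j(\theta)+U<a_m(\theta). \tag{12}$$

Indeed, $R_j+U>0$ gives $R_i+U>a_{m_i}$ for $i<j$. So an admissible expansion would have to start with $m_0,\dots,m_{j-1}$. Its next digit would exceed $m$, and (11) would fail.

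We now construct two families of intervals of such $U$, evaluating everything at $\theta_0$. Put

$$\gamma_i=a_{m_i-1}-R_i\in[\epsilon a_{m_i-1},\,a_{m_i-1}],$$

$$I(j,m)=\{U:(1-2\epsilon/3)a_m\le R_j+U\le(1-\epsilon/3)a_m\}.$$

- For every $j$, let $I_j^-=I(j,m_j)$. On this interval, $-R_j\le U\le-\epsilon a_{m_j}/3$.
- For the infinitely many $j$ with $\gamma_j=\min_{i\le j}\gamma_i$, let $I_j^+=I(j,m_j-1)$. On this interval, $\epsilon a_{m_j-1}/3\le U\le(1-\epsilon/3)\gamma_j$.

On either interval, (12) holds at $\theta_0$, and its inequalities of index $i\le j$ have slack at least $\epsilon^2\theta_0^{m_i}/3$. The length of $I_j^\pm$ and its distance from $0$ are both of order $\theta_0^{m_j}$. This proves (a).

For (b), let $\theta_0\in E$ and use the digits of $\log\pi(\theta_0)$. The function $U(\theta)=\log\pi(\theta)-R_0(\theta)$ is analytic near $\theta_0$ and vanishes there. It is not identically zero. Otherwise $\pi(\theta)\prod_k(1-\theta^{m_k})=1$ throughout $(0,1)$, which fails as $\theta\to1$. Hence

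$$U(\theta)=c(\theta-\theta_0)^r(1+o(1)),\qquad c\ne0,\ r\ge1.$$

Take the family $I_j^\pm$ whose sign is that of $c$. For large $j$, its preimage under $U$ just to the right of $\theta_0$ is an interval $J_j$. The length of $J_j$ and its distance from $\theta_0$ are both of order $\theta_0^{m_j/r}$. In particular, $m_j|\theta-\theta_0|\to0$ on $J_j$.

Since the digits have bounded multiplicity, the derivatives of $R_i$, $a_{m_i}$ and $a_{m_i-1}$ are $O(m_i\theta_0^{m_i})$ between $\theta_0$ and any point of $J_j$, uniformly in $i\le j$. These quantities therefore change by $o(\theta_0^{m_i})$, which is below the slack. So (12) holds on $J_j$ with $U=U(\theta)$, and $J_j$ misses $E$. □

*Proof of Theorem 4.* Fix $\epsilon$ with $0<\epsilon<1-\theta^*$ for all $b$. This is possible because $\kappa$ is bounded in terms of $T$ alone. Consider a non-terminating run with $t_k=\theta^{m_k}$. Theorems 2 and 3 give $\theta\le\theta^*$. With $\bar x$ and $z$ as in Theorem 3, for large $k$ we have $m_k\ge2$ and

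$$x_k-z=e^{R_k}(\bar x-z),\qquad R_k=\sum_{j\ge k}a_{m_j}(\theta)=(1+o(1))\tau_k.$$

Since $a_{m_k-1}\ge\theta^{m_k-1}>\hat t_k$, Lemma 2(b) gives (11) for all large $k$. So $R_K\in\mathcal C(\theta)$ for some large $K$.

There are an index $i$ and a bound $c\in\{l_i,u_i\}$ with $[v(\bar x)]_i=c\ne[v(z)]_i$. Otherwise $F$ would be affine near $\bar x$ on the line through $\bar x$ and $z$. Then $\hat t_k$, and hence $t_k$, would stay away from zero. We conclude that

$$c=e^{-R}[v(x_K)]_i+(1-e^{-R})[v(z)]_i\quad\text{for some }R\in\mathcal C(\theta). \tag{13}$$

Call a *history* the list consisting of $K$, $i$, $c$, the pieces used at $x_0,\dots,x_K$, and the exponents $m_0,\dots,m_{K-1}$. There are countably many histories, so it suffices to treat one. Its iterates satisfy $x_{k+1}=(1-\theta^{m_k})x_k+\theta^{m_k}z_k$, where $z_k$ is the Newton point of the $k$th piece.

(a) For fixed $b$, the iterate $x_K$ is a polynomial in $\theta$. By (13),

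$$e^R=\frac{[v(x_K)]_i-[v(z)]_i}{c-[v(z)]_i}$$

is also a polynomial in $\theta$. Lemma 3(b) applies.

(b) Fix $\theta$. Consider a piece in which $P(v)$ is replaced by $Dv+p$, where $D$ is the diagonal indicator of a set $J$. For either residual, its Newton point $z$ satisfies

$$(I+(T-I)D)\,v(z)=b-(T-I)p.$$

So $[v(z)]_i$ is affine in $b$, and the coefficient of $b_i$ is $\det T_{J\setminus i,J\setminus i}/\det T_{JJ}>0$. In $[v(x_0)]_i$ this coefficient is $0$ or $1$. Hence it is positive in $[v(x_k)]_i$ for every $k\ge1$.

Equation (13) therefore expresses $b_i$ as a smooth function of $R>0$ and the other coordinates of $b$. The exceptional $b$ lie in a smooth image of $\mathcal C(\theta)\times\mathbb R^{d-1}$, which is null by Lemma 3(a).

Finally, we verify Remark 1. Fix a sequence of pieces and exponents, an index $k\ge1$, and a bound $c$. By the positivity just shown, $[v(x_k)]_i=c$ holds only for $b$ in a hyperplane. For fixed $b$, the polynomial $[v(x_k)]_i-c$ in $\theta$ takes the value $[v(z_{k-1})]_i-c$ at $\theta=1$. If no Newton point lies on a kink, it thus has only finitely many roots. □
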